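# A Short Convergence Proof for Multiplicative Updates in Nonnegative Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Multiplicative updates are a convenient way to minimize a function over the nonnegative orthant, but their analysis is complicated by fixed points that are not minimizers. In this article, we give a short proof that the updates of Sha, Lin, Saul, and Lee (2007) converge monotonically to the global minimizer of a strictly convex quadratic. The proof consists of one identity, two elementary inequalities, an induction, and a check of signs. It uses no auxiliary function, no continuity of the update, no enumeration of fixed points, and no general convergence theorem. It applies to every positive initial vector. The same estimates also handle upper-bound constraints and give a sharp worst-case order of convergence.**

## 1 Introduction

Nonnegativity constraints arise naturally in tomography, deconvolution, and large margin classification. A simple way to respect them is to multiply each variable by a nonnegative factor at every iteration. A variable that equals zero then never moves, even when increasing it would improve the objective function. A convergence proof must explain why the iterates are not drawn to the spurious fixed points that result.

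In this article, we consider this question for nonnegative quadratic programming (NQP):

$$
\text{minimize}\quad F(\mathbf v)=\tfrac12\mathbf v^T\mathbf A\mathbf v+\mathbf b^T\mathbf v
\qquad\text{subject to}\quad \mathbf v\ge\mathbf 0, \tag{1.1}
$$

where $\mathbf A$ is a symmetric positive definite $N\times N$ matrix and $\mathbf b$ is arbitrary. Sha, Saul, and Lee (2003) introduced parameter-free multiplicative updates for this problem. The main theorem of Sha et al. (2007, theorem 4) states that the iterates converge to the global minimizer, provided that this minimizer is not the origin and that the initial vector is positive with $F(\mathbf v^1)<0$. Their proof constructs an auxiliary function, invokes the convergence theorem of Zangwill (1969), and excludes spurious fixed points by an escape argument in nested balls.

A shorter pattern of proof is classical for related algorithms. One shows that the steps tend to zero, that accumulation points are fixed points, and that there are finitely many of these. Ostrowski's theorem on the connectedness of the set of accumulation points then gives convergence, and a sign argument identifies the limit. See Lange and Carson (1984) and, for a recent instance, Zhou, Hu, Zhou, and Lange (2019).

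When $\mathbf A$ and $-\mathbf b$ are elementwise nonnegative, the updates reduce to the algorithm of Daube-Witherspoon and Muehllehner (1986), analyzed by De Pierro (1987) and Eggermont (1990). Different multiplicative updates for equation 1.1 are studied by Di Cairano, Brand, and Bortoff (2013) and by Xiao and Chen (2014). The brief argument in the latter article identifies the limiting value with the global minimum without excluding spurious fixed points.

Our proof replaces the auxiliary function by a direct estimate on pairs of coordinates. It replaces the analysis of fixed points by a single observation: if $\mathbf 0\le\mathbf u\le2\mathbf v$ and $F(\mathbf u)\le F(\mathbf v)$, then the distance from $\mathbf v$ to $\mathbf u$ is controlled by the length of the step taken from $\mathbf v$. Every accumulation point therefore captures the whole sequence.

Several ingredients are borrowed. Writing a multiplicative update as a rescaled gradient step, and bounding a quadratic form by symmetrization, are devices found in Lee and Seung (2001). Trapping a descent sequence near an accumulation point is familiar from the capture theorem (Bertsekas, 1999) and from Attouch, Bolte, and Svaiter (2013). The closing sign argument is the classical one. No result from these works is assumed.

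Section 2 recalls the updates and derives the identity that we need. Section 3 proves the theorem. Section 4, which is not needed for that proof, applies the same estimates to two further questions, and section 5 compares the proofs.

## 2 Algorithm

We first define the updates and then relate their steps to the gradient. Inequalities and absolute values of vectors are elementwise, and $\|\cdot\|$ is the Euclidean norm.

**2.1 Updates for NQP.** Let $A^\pm_{ij}=\max(\pm A_{ij},0)$. For $\mathbf v\ge\mathbf 0$, write

$$
a_i=(\mathbf A^+\mathbf v)_i,\qquad c_i=(\mathbf A^-\mathbf v)_i,\qquad g_i=\frac{\partial F}{\partial v_i}=a_i+b_i-c_i .
$$

All coordinates are updated in parallel by

$$
v_i'=m_iv_i,\qquad m_i=\frac{-b_i+\sqrt{b_i^2+4a_ic_i}}{2a_i}. \tag{2.1}
$$

If $v_i>0$, then $a_i\ge A_{ii}v_i>0$, so $m_i$ is well defined and nonnegative. A zero coordinate stays zero, and for such a coordinate we set $m_i=1$. We denote the step by $\mathbf h=\mathbf v'-\mathbf v$ and put $t_i=m_i-1$, so that $h_i=v_it_i$.

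**2.2 Steps and Gradients.** Define

$$
w_i=a_i+\tfrac12\Big(b_i+\sqrt{b_i^2+4a_ic_i}\Big).
$$

Then $w_i\ge a_i\ge0$, and $\mathbf w$ is bounded when $\mathbf v$ ranges over a bounded set. If $v_i>0$, we have $a_im_i^2+b_im_i-c_i=0$. Subtracting this from $g_i=a_i+b_i-c_i$ gives

$$
g_i=(1-m_i)(a_i+a_im_i+b_i)=-t_iw_i .
$$

Hence for every coordinate, zero or not,

$$
v_ig_i=-w_ih_i . \tag{2.2}
$$

Multiplying by $t_i$, we obtain

$$
-g_ih_i=w_iv_it_i^2\ \ge\ a_iv_it_i^2 . \tag{2.3}
$$

## 3 Convergence Analysis

In this section, we show that the updates decrease $F$ and then that they converge to its minimizer. Let $\lambda>0$ be the smallest eigenvalue of $\mathbf A$. We use the exact expansion

$$
F(\mathbf u)=F(\mathbf v)+\mathbf g^T(\mathbf u-\mathbf v)+\tfrac12(\mathbf u-\mathbf v)^T\mathbf A(\mathbf u-\mathbf v), \tag{3.1}
$$

whose last term is at least $\frac\lambda2\|\mathbf u-\mathbf v\|^2$.

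**3.1 Monotonic Convergence.** Adding the quadratic forms of $\mathbf h$ and $|\mathbf h|$ gives every entry of $\mathbf A$ a nonnegative coefficient. The negative entries can then be discarded.

**Lemma 1.** *For every $\mathbf v\ge\mathbf 0$, we have $F(\mathbf v)-F(\mathbf v')\ge\frac\lambda2\|\mathbf h\|^2$.*

**Proof.** Since $0\le t_it_j+|t_it_j|\le t_i^2+t_j^2$, the symmetry of $\mathbf A^+$ and equation 2.3 give

$$
\begin{aligned}
\mathbf h^T\mathbf A\mathbf h+|\mathbf h|^T\mathbf A|\mathbf h|
&=\sum_{ij}A_{ij}v_iv_j\big(t_it_j+|t_it_j|\big)\\
&\le\sum_{ij}A^+_{ij}v_iv_j\big(t_i^2+t_j^2\big)
=2\sum_ia_iv_it_i^2\le-2\,\mathbf g^T\mathbf h .
\end{aligned}
$$

Therefore $F(\mathbf v)-F(\mathbf v')=-\mathbf g^T\mathbf h-\frac12\mathbf h^T\mathbf A\mathbf h\ge\frac12|\mathbf h|^T\mathbf A|\mathbf h|\ge\frac\lambda2\|\mathbf h\|^2$. ∎

**3.2 Global Convergence.** Let $\{\mathbf v^k\}$ be generated by equation 2.1 from a vector $\mathbf v^1$ with positive elements. A superscript $k$ marks quantities evaluated at $\mathbf v^k$. After a remark on zero coordinates, we show that the sequence has a limit and that the limit is optimal.

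*3.2.1 Positivity.* A positive coordinate is sent to zero only if $m_i=0$, which requires $b_i\ge0$ and $c_i=0$. The condition $c_i=0$ says that $v_j=0$ whenever $A_{ij}<0$, so it persists at all later iterations. From then on, $g_i=a_i+b_i\ge0$. Consequently,

$$
g_i^k<0\quad\Longrightarrow\quad v_i^k>0 . \tag{3.2}
$$

*3.2.2 Accumulation Points.* The next lemma takes the place of any analysis of fixed points.

**Lemma 2.** *If $\mathbf 0\le\mathbf u\le2\mathbf v$ and $F(\mathbf u)\le F(\mathbf v)$, then $\frac\lambda2\|\mathbf v-\mathbf u\|^2\le\|\mathbf w\|\,\|\mathbf h\|$.*

**Proof.** We have $|v_i-u_i|\le v_i$. By equations 3.1 and 2.2,

$$
\tfrac\lambda2\|\mathbf v-\mathbf u\|^2\le\mathbf g^T(\mathbf v-\mathbf u)\le\sum_iv_i|g_i|=\sum_iw_i|h_i|\le\|\mathbf w\|\,\|\mathbf h\|. \qquad ∎
$$

**Lemma 3.** *The sequence $\{\mathbf v^k\}$ converges.*

**Proof.** The function $F$ is bounded below and has bounded sublevel sets. By lemma 1, the sequence is bounded and $\mathbf h^k\to\mathbf 0$. Thus

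$$
\epsilon_k=\sqrt{2\|\mathbf w^k\|\,\|\mathbf h^k\|/\lambda}+\|\mathbf h^k\|\ \longrightarrow\ 0 .
$$

Let $\mathbf u$ be an accumulation point. By monotonicity, $F(\mathbf u)\le F(\mathbf v^k)$ for all $k$. Let $\delta$ be half the smallest positive element of $\mathbf u$, or $\delta=1$ if $\mathbf u=\mathbf 0$. If $\|\mathbf v^k-\mathbf u\|<\delta$, then $\mathbf u\le2\mathbf v^k$, so lemma 2 and the triangle inequality give

$$
\|\mathbf v^{k+1}-\mathbf u\|\le\epsilon_k . \tag{3.3}
$$

Choose $K$ such that $\|\mathbf v^K-\mathbf u\|<\delta$ and $\epsilon_k<\delta$ for all $k\ge K$. By induction, equation 3.3 holds for all $k\ge K$. Hence $\mathbf v^k\to\mathbf u$. ∎

*3.2.3 Convergence to the Global Minimizer.* It remains to check the signs of the gradient at the limit.

**Theorem 1.** *Let $\mathbf A$ be symmetric positive definite, and let $\mathbf v^1$ be any positive vector. The iterates of equation 2.1 converge to the unique global minimizer $\mathbf v^*$ of equation 1.1. The values $F(\mathbf v^k)$ decrease to $F(\mathbf v^*)$, strictly whenever $\mathbf v^{k+1}\ne\mathbf v^k$.*

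**Proof.** Let $\mathbf v^*$ be the limit from lemma 3, and let $\mathbf g^*$ be the gradient there. Passing to the limit in equation 2.2 gives $v_i^*g_i^*=0$ for all $i$.

Suppose that $g_i^*<0$. For all large $k$, we then have $g_i^k<0$, hence $v_i^k>0$ by equation 3.2 and $h_i^k>0$ by equation 2.2. A positive increasing sequence has a positive limit, which contradicts $v_i^*g_i^*=0$.

Thus $\mathbf g^*\ge\mathbf 0$ and $\mathbf g^{*T}\mathbf v^*=0$. For every $\mathbf z\ge\mathbf 0$, equation 3.1 now gives

$$
F(\mathbf z)\ge F(\mathbf v^*)+\tfrac\lambda2\|\mathbf z-\mathbf v^*\|^2 . \tag{3.4}
$$

So $\mathbf v^*$ is the unique global minimizer. The claims about $F(\mathbf v^k)$ follow from lemma 1 and the continuity of $F$. ∎

This is theorem 4 of Sha et al. (2007), without the hypotheses $\mathbf v^*\ne\mathbf 0$ and $F(\mathbf v^1)<0$.

## 4 Applications

We apply the same estimates to two matters left unsettled by Sha et al. (2007). For upper-bound constraints, their analysis establishes monotonicity only, and they pose the rate of convergence as an open question.

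**4.1 Upper-Bound Constraints.** Under the additional constraint $\mathbf v\le\boldsymbol\ell$, the update is clipped: $v_i'=\min(\ell_i,m_iv_i)$.

**Theorem 2.** *From any positive $\mathbf v^1\le\boldsymbol\ell$, the clipped updates decrease $F$ monotonically and converge to its minimizer on the box $\mathbf 0\le\mathbf v\le\boldsymbol\ell$.*

**Proof.** Let $h_i=v_it_i$ now denote the actual step. Nothing changes for an unclipped coordinate. If $m_iv_i>\ell_i$, then $h_i=\ell_i-v_i\ge0$ and $0\le w_it_i<-g_i$. So $-g_ih_i\ge a_iv_it_i^2$ still holds, and lemma 1 follows as before.

For $\mathbf u\le\boldsymbol\ell$, a clipped coordinate satisfies $g_i(v_i-u_i)\le|g_i|h_i$. Lemma 2 therefore holds for such $\mathbf u$ with $\|\mathbf w\|+\|\mathbf g\|$ in place of $\|\mathbf w\|$. The proof of lemma 3 then yields a limit $\mathbf v^*$.

Clipping creates no zeros, so equation 3.2 remains valid. If $g_i^*>0$ or $v_i^*<\ell_i$, then coordinate $i$ is unclipped for all large $k$, and the proof of theorem 1 gives $v_i^*g_i^*=0$ and $g_i^*\ge0$. Otherwise, $g_i^*\le0$ and $v_i^*=\ell_i$. In both cases, $g_i^*(z_i-v_i^*)\ge0$ for $0\le z_i\le\ell_i$. Hence equation 3.4 holds on the box. ∎

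**4.2 Rate of Convergence.** The following argument has the standard Łojasiewicz form, with the gradient rescaled by $\sqrt{v_i}$. Chen and So (2026) develop rescaled inequalities of this kind for entropic gradient methods.

**Theorem 3.** *In the setting of theorem 1, $F(\mathbf v^k)-F(\mathbf v^*)=O(k^{-2})$ and $\|\mathbf v^k-\mathbf v^*\|=O(k^{-1})$, with constants depending on $\mathbf A$, $\mathbf b$, and $\mathbf v^1$. Neither order can be improved in general.*

**Proof.** Put $e_k=F(\mathbf v^k)-F(\mathbf v^*)$. Let $\Lambda$ be the largest eigenvalue of $\mathbf A$, and let $W$ bound all $w_i^k$. We omit the superscript $k$. By equations 2.2 and 2.3 and lemma 1,

$$
\sum_iv_ig_i^2\le-W\mathbf g^T\mathbf h
=W\big(e_k-e_{k+1}+\tfrac12\mathbf h^T\mathbf A\mathbf h\big)
\le W\Big(1+\frac\Lambda\lambda\Big)(e_k-e_{k+1}).
$$

For large $k$, we have $\mathbf v^*\le2\mathbf v$, so $|v_i-v_i^*|\le\sqrt{v_i\,|v_i-v_i^*|}$. Convexity, the Cauchy-Schwarz inequality, and equation 3.4 give

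$$
e_k^2\le\big(\mathbf g^T(\mathbf v-\mathbf v^*)\big)^2
\le\Big(\sum_iv_ig_i^2\Big)\sum_i|v_i-v_i^*|
\le\Big(\sum_iv_ig_i^2\Big)\sqrt{2Ne_k/\lambda}.
$$

Thus $e_k-e_{k+1}\ge\gamma e_k^{3/2}$ for some $\gamma>0$ and all large $k$. Unless $e_k$ is eventually zero, the convexity of $s\mapsto s^{-1/2}$ gives $e_{k+1}^{-1/2}\ge e_k^{-1/2}+\gamma/2$. Hence $e_k=O(k^{-2})$, and equation 3.4 bounds the distance.

For sharpness, take

$$
\mathbf A=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad \mathbf b=-\begin{pmatrix}2\\1\end{pmatrix},\qquad \mathbf v^1=\begin{pmatrix}1\\1/2\end{pmatrix}.
$$

The minimizer is $(1,0)^T$. The updates give $v_1'=2v_1/(2v_1+v_2)\le1$ and $1/v_2'=v_1/v_2+2\le1/v_2+2$. So $v_2^k\ge1/(2k)$, and equation 3.4 gives $e_k\ge1/(8k^2)$. ∎

## 5 Summary and Discussion

In this article, we have derived the global convergence of the multiplicative updates from the identity $v_ig_i=-w_ih_i$. The lower bound $w_i\ge a_i$ gives descent, and the boundedness of $\mathbf w$ gives convergence. The only compactness argument is the choice of one accumulation point.

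Relative to Sha et al. (2007), lemma 1 replaces the construction and minimization of the auxiliary function (their lemmas 1 and 2 and theorems 1 and 2). Lemmas 2 and 3, with the sign check, replace Zangwill's theorem, their lemmas 3 to 5, their theorem 3, and their final subsequence argument.

The shortest alternative we know is to combine their auxiliary function with the classical pattern described in section 1. That route must still strengthen descent to show that the steps vanish, characterize the accumulation points, count them, and prove or cite connectedness. Here lemma 1 gives descent and vanishing steps at once, and the other three stages are replaced by the one line of lemma 2 and an induction.

The proof also avoids a difficulty at the boundary. Sha et al. apply Zangwill's theorem using continuity of the update away from the origin, which can fail. Add to the example of section 4.2 an uncoupled third coordinate with $A_{33}=1$ and $b_3=-1$. Then $v_1'=2v_1/(2v_1+v_2)$ has no limit at $(0,0,1)^T$, although $F<0$ there. Our argument never passes to the limit in the update itself.

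Finally, lemma 1 uses positive definiteness, whereas the auxiliary function gives descent without it. Nothing is lost in the convergence theorem, which assumes positive definiteness in both treatments. We make no claim about singular $\mathbf A$.

## References

Attouch, H., Bolte, J., & Svaiter, B. F. (2013). Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods. *Mathematical Programming, 137*, 91–129.

Bertsekas, D. P. (1999). *Nonlinear programming* (2nd ed.). Belmont, MA: Athena Scientific.

Chen, H., & So, A. M.-C. (2026). *On the iterate convergence of Bregman projected gradient method*. arXiv:2608.05035.

Daube-Witherspoon, M. E., & Muehllehner, G. (1986). An iterative image space reconstruction algorithm suitable for volume ECT. *IEEE Transactions on Medical Imaging, 5*, 61–66.

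De Pierro, A. R. (1987). On the convergence of the iterative image space reconstruction algorithm for volume ECT. *IEEE Transactions on Medical Imaging, 6*, 174–175.

Di Cairano, S., Brand, M., & Bortoff, S. A. (2013). Projection-free parallel quadratic programming for linear model predictive control. *International Journal of Control, 86*, 1367–1385.

Eggermont, P. P. B. (1990). Multiplicative iterative algorithms for convex programming. *Linear Algebra and Its Applications, 130*, 25–42.

Lange, K., & Carson, R. (1984). EM reconstruction algorithms for emission and transmission tomography. *Journal of Computer Assisted Tomography, 8*, 306–316.

Lee, D. D., & Seung, H. S. (2001). Algorithms for non-negative matrix factorization. In *Advances in neural information processing systems, 13* (pp. 556–562). Cambridge, MA: MIT Press.

Sha, F., Lin, Y., Saul, L. K., & Lee, D. D. (2007). Multiplicative updates for nonnegative quadratic programming. *Neural Computation, 19*, 2004–2031.

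Sha, F., Saul, L. K., & Lee, D. D. (2003). Multiplicative updates for nonnegative quadratic programming in support vector machines. In *Advances in neural information processing systems, 15*. Cambridge, MA: MIT Press.

Xiao, X., & Chen, D. (2014). *Multiplicative iteration for nonnegative quadratic programming*. arXiv:1406.1008.

Zangwill, W. I. (1969). *Nonlinear programming: A unified approach*. Englewood Cliffs, NJ: Prentice Hall.

Zhou, H., Hu, L., Zhou, J., & Lange, K. (2019). MM algorithms for variance components models. *Journal of Computational and Graphical Statistics, 28*, 350–361.
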